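# Exponential Weights Without Counting: Online Regression on Partial Orders and Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online isotonic regression on an arbitrary finite partial order, when the adversary selects points during the game and may repeat them. Let $N_K$ be the number of isotonic functions with values in $\{0,1/K,\dots,1\}$. We prove that the minimax regret over $T$ trials, when the best isotonic function has squared loss at most $L$, is within universal constants of
$$\min\Big\{T,\ \min_{K\ge1}\big(\log N_K+L/K^2\big)\Big\}.$$
Although $N_K$ is #P-hard to compute, one randomized polynomial-time algorithm attains this rate for every order and every $L$. It rests on a general method for obtaining the guarantee of Exponential Weights without computing a posterior. The method loses a factor of $6$ for the uniform prior on any lattice of experts. It loses a squared logarithmic factor for any log-supermodular prior, which covers attractive graphical models on all graphs. We also treat the noise-free case and entropic loss.

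## 1. Introduction

A learner is given a finite partially ordered set. In each of $T$ trials the adversary names a point, the learner guesses its label, and the adversary reveals the label. The learner is scored by her regret: her total squared loss in excess of that of the best order-preserving function. She knows the order, but not which points will be named, how often, or how noisy the labels will be.

Kotłowski, Koolen and Malek (2016) introduced online isotonic regression for linear orders. They ran Exponential Weights on the net $\mathcal F_K$ of isotonic functions with values in $\{0,1/K,\dots,1\}$ and obtained regret $O(\log|\mathcal F_K|+T/K^2)$. They noted that this analysis carries over to partial orders, suggested that $|\mathcal F_K|$ measures the difficulty of the problem there, and asked for an efficient algorithm. The obstacle is that the weights form a graphical model on a general graph, so each prediction is a counting problem.

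We first show that counting is unnecessary. A perturbed leader whose threshold probabilities are stable satisfies the basic inequality of Exponential Weights. On any lattice of experts we construct such a leader from minimum cuts, and lose only a factor of $6$.

We then determine the minimax regret, up to universal constants, for every partial order, horizon and noise level. The suggestion of Kotłowski et al. is correct when points may be repeated, and $T$ can be replaced by the loss of the best comparator. If every point is presented exactly once, our upper bound still holds. In that protocol it is tight for noise-free labels, but an example shows that the suggestion fails for noisy ones.

Finally, we go beyond hard order constraints. For every log-supermodular prior $\mu$ on functions from $n$ points to $K+1$ values, we obtain in polynomial time regret $O\big(\log^2(2nK)\,(1+\log(1/\mu(h)))\big)$ against every $h$. No assumption is made on the graph, the interaction strengths or the external fields.

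### 1.1 Related work

Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015) bound the regret of online regression by entropy integrals. Their general results do not give polynomial-time algorithms. Kotłowski et al. (2017) study linear orders presented in random order. For a known design, Han et al. (2019) analyze batch isotonic regression on grids, and Mourtada (2023) characterizes Gaussian log-loss regret for convex classes.

Linial and Saks (1985b) showed that $\Theta(\log N_1)$ queries are necessary and sufficient to identify a binary isotonic function. Our lower bound uses their central element theorem (1985a), together with the device of repeating points from Ben-David et al. (2009). For binary labels on graphs, Herbster et al. (2015) avoid counting by covering the order of minimum cuts with chains, and Cesa-Bianchi et al. (2013) use random spanning trees. We compete with real-valued noisy comparators, retain the constraints between chains, and allow interactions of any arity.

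Low-dimensional Gumbel perturbations are due to Papandreou and Yuille (2011) and Hazan and Jaakkola (2012). Barvinok and Samorodnitsky (2007) estimate log-cardinalities by random optimization. The potential view of perturbed leaders, and the use of privacy-like stability, follow Abernethy et al. (2014, 2019). Lemma 3 is what turns such stability into regret that does not grow with $T$. Some structure is needed for this, since an optimization oracle alone does not give efficient online learning (Hazan and Koren, 2016).

Liu and Yin (2026) sample from positive log-supermodular distributions on $n$ bits in time $\exp(\widetilde O(n^{1/3}))$. Like Theorem 9, their method optimizes over a tree of partial assignments. Our tree has polynomial size, and we do not approximate the posterior.

## 2. Problem statement

Let $(X,\preceq)$ be a partial order with $n\ge1$ points. Let $\mathcal F$ be the set of $f:X\to[0,1]$ with $f(x)\le f(x')$ whenever $x\preceq x'$. The learner knows the order and $T$, and may randomize.

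> At trial $t=1,\dots,T$:
> 1. The adversary names $x_t\in X$, possibly a point named before.
> 2. The learner announces $\hat y_t\in[0,1]$.
> 3. The adversary announces $y_t\in[0,1]$, and the learner loses $(y_t-\hat y_t)^2$.
>
> **Figure 1:** The protocol.

Write $\widehat L_T$ for the learner's total loss, $L_T^*$ for the least total loss of any $f\in\mathcal F$, and $\mathrm{Reg}_T=\widehat L_T-L_T^*$. For $0\le L\le T$, let $V(T,L)$ be the minimax expected regret against adversaries who always ensure $L_T^*\le L$.

Let $\mathcal H_K$ be the set of isotonic maps $X\to\{0,\dots,K\}$, and put $N_K=|\mathcal H_K|=|\mathcal F_K|$. Our target rate is
$$\rho(T,L)=\min\Big\{T,\ \min_{K\ge1}\big(\log N_K+L/K^2\big)\Big\}.$$
The sequence $N_K$ is increasing, and
$$N_K\ge K+1,\qquad N_{2K}\le N_K^2,\tag{1}$$
because constants are isotonic and $h\mapsto(\lfloor h/2\rfloor,\lceil h/2\rceil)$ is injective.

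**Lattices.** A *lattice* is a set $\mathcal H\subseteq\{0,\dots,K\}^X$ that is closed under pointwise maximum $\vee$ and minimum $\wedge$. We assume $|\mathcal H|\ge2$. Its *threshold events* are the sets $A_{x,k}=\{h\in\mathcal H:h(x)\ge k\}$, $k\in\mathbb Z$, and their complements. Let $Q$ consist of the distinct sets $A_{x,k}$ other than $\emptyset$ and $\mathcal H$, ordered by inclusion. Thus $|Q|\le nK$. We need the following form of Birkhoff's representation.

**Lemma 1.** *The map $h\mapsto\{A\in Q:h\in A\}$ is a bijection from $\mathcal H$ onto the up-sets of $Q$. In particular, if $Q$ has an antichain of size $w$, then $2^w\le|\mathcal H|$.*

**Proof.** The map is injective because the thresholds determine $h$. Each $A\in Q$ has a least element $h_A$, and for $B\in Q$ we have $h_A\in B$ exactly when $A\subseteq B$. The least element of $\mathcal H$ lies in no $B\in Q$. Given an up-set $S$, take the maximum of this element and all $h_A$ with $A\in S$. It lies in $B$ exactly when $B\in S$. Finally, different subsets of an antichain generate different up-sets. ∎

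**The offline problem.** A *score* is a function on $\mathcal H$ of the form $\theta(h)=\sum_x\theta_x(h(x))$. Scores form the linear span of the indicators of threshold events. By Lemma 1, maximizing a score means finding a maximum-weight up-set, which takes one minimum cut (Picard, 1976).

A lattice is given to an algorithm by the inclusion relations among $\emptyset$, $\mathcal H$ and the sets $A_{x,k}$. For $\mathcal H_K$ and $1\le k,k'\le K$, we have $A_{x,k}\subseteq A_{x',k'}$ exactly when $x\preceq x'$ and $k\ge k'$. Running times count real arithmetic operations, elementary functions and uniform random draws at unit cost.

## 3. False starts

For $K=1$, the first prediction of Exponential Weights is the fraction of up-sets of $X$ that contain $x_1$. Counting up-sets is #P-hard (Provan and Ball, 1983). Approximating their number is equivalent to #BIS (Dyer et al., 2004), for which no polynomial-time approximation scheme is known.

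Maximization is easy, which suggests following a perturbed leader. The obvious perturbations are too large. On a chain with $K=1$, independent unit-scale noise at every point has expected maximum of order $\sqrt n$, whereas $\log N_1=\log(n+1)$. Table 1 shows what better perturbations achieve.

| Algorithm | $\eta\times{}$regret against $h$ | Computation |
|---|---|---|
| Exponential Weights, uniform prior | $\log\lvert\mathcal H\rvert$ | counting |
| Theorems 4 and 5 | $6\log\lvert\mathcal H\rvert$ | minimum cuts |
| Exponential Weights, prior $\mu$ | $\log(1/\mu(h))$ | counting |
| Theorems 4 and 9 | $128\log_2^2(2nK)\,(1+\log(1/\mu(h)))$ | submodular minimization |

**Table 1:** Guarantees for squared loss ($\eta=1/2$) and entropic loss ($\eta=1$), for a lattice $\mathcal H$ and a log-supermodular $\mu$. Sampling adds at most $1$ to the expected regret.

One might also hope that $\rho(T,T)$ is a lower bound when each point is presented once. It is not.

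**Proposition 2.** *There are orders on $T$ points with $\rho(T,T)=\Omega(T^{2/3})$ on which regret $O(\sqrt T\log T)$ is achievable if no point is repeated.*

**Proof.** Stack $m$ antichains of size $m$, each entirely below the next, so that $T=m^2$. For $k\le\min(K,m)$, layer $k$ may take arbitrary values in $\{k-1,k\}$. Hence $N_K\ge2^{m\min(K,m)}$, and $\rho(T,T)=\Omega(m^{4/3})$.

In each layer, predict the mean of its earlier labels. This has regret $O(\log m)$ against constants (Cesa-Bianchi and Lugosi, 2006, Section 3.2). Replacing $f\in\mathcal F$ by its minimum on a layer costs at most $2m$ times its range there, and these ranges sum to at most $1$. ∎

## 4. Optimal algorithm

We first isolate the property of Exponential Weights that a replacement must have. A *leader* on a lattice $\mathcal H$ assigns to each score $\theta$ a number $\Phi(\theta)$ and a distribution $P_\theta$ on $\mathcal H$, with expectation $\mathbb E_\theta$, such that
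$$\Phi(\theta+r)\ge\Phi(\theta)+\mathbb E_\theta\, r\qquad\text{for all scores }\theta,r.\tag{2}$$
The leader is *$\kappa$-stable* if, for all scores $\theta,r$ and all threshold events $A$,
$$P_{\theta+r}(A)\le e^{\kappa(\max r-\min r)}P_\theta(A).$$
It has *price* $\Gamma$ if $\Phi(\theta)-\Phi(0)\ge\theta(h)-\Gamma(h)$ for all $\theta$ and $h$.

By (2), $\Phi$ is convex and $\mathbb E_\theta r\le\Phi(\theta+r)-\Phi(\theta)\le\mathbb E_{\theta+r}r$. So adding a constant to $\theta$ adds it to $\Phi$. Stability makes $\mathbb E_\theta r$ continuous in $\theta$. Hence $\Phi$ is continuously differentiable, with derivative $\mathbb E_\theta r$ in direction $r$.

**Lemma 3.** *For a $\kappa$-stable leader, if $r(h)$ is a monotone function of $h(x)$ for some $x$, then*
$$\Phi(\theta+r)-\Phi(\theta)\le\frac1{2\kappa}\log\mathbb E_\theta\, e^{2\kappa r}.$$

**Proof.** Let $g\ge0$ be a monotone function of $h(x)$, let $\sigma\in\{-1,1\}$, and let $B$ be a threshold event. Put
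$$F(b)=\sigma\big[\Phi(\theta+b1_B+\sigma g)-\Phi(\theta+b1_B)\big]=\int_0^1\mathbb E_{\theta+b1_B+u\sigma g}\,g\;du .$$
The function $g$ is a nonnegative combination of indicators of threshold events. Stability therefore gives $e^{-\kappa|b|}F(0)\le F(b)\le e^{\kappa|b|}F(0)$. Thus $|F'(0)|\le\kappa F(0)$, that is,
$$|P_{\theta+\sigma g}(B)-P_\theta(B)|\le\kappa\sigma\big[\Phi(\theta+\sigma g)-\Phi(\theta)\big].\tag{3}$$

For $u\ge0$, let $g_u=(g-u)_+$ and $\Delta(u)=\Phi(\theta+\sigma g_u)-\Phi(\theta)$. Apply (3) to $g_u$ and $B=\{g>u\}$. Except at finitely many $u$,
$$-\Delta'(u)=\sigma P_{\theta+\sigma g_u}(g>u)\le\sigma P_\theta(g>u)+\sigma\kappa\Delta(u).$$
Multiply by $e^{\sigma\kappa u}$ and integrate. Since $\Delta$ is continuous and vanishes for large $u$,
$$\Phi(\theta+\sigma g)-\Phi(\theta)\le\int_0^\infty\sigma e^{\sigma\kappa u}P_\theta(g>u)\,du=\frac{\mathbb E_\theta e^{\sigma\kappa g}-1}{\kappa}.\tag{4}$$

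Now shift $r$ by a constant so that $\mathbb E_\theta e^{2\kappa r}=1$, and write $r=\frac12(2r_+)+\frac12(-2r_-)$. Convexity and (4) give
$$\Phi(\theta+r)-\Phi(\theta)\le\frac{\mathbb E_\theta[e^{2\kappa r_+}+e^{-2\kappa r_-}-2]}{2\kappa}=\frac{\mathbb E_\theta e^{2\kappa r}-1}{2\kappa}=0.\qquad∎$$

Fix values $z_0<\dots<z_K$ in $[0,1]$, and let expert $h$ predict $z_{h(x)}$ at $x$. Call a loss *$\eta$-regular* if, for $z\in[z_0,z_K]$:

- the functions $\ell(0,z)$ and $\ell(1,z)$ are finite, monotone and $\eta$-exp-concave in $z$;
- the difference $\ell(y,z)-y\ell(1,z)-(1-y)\ell(0,z)$ does not depend on $z$.

Squared loss is $\frac12$-regular. Entropic loss is $1$-regular when $0<z_0<z_K<1$.

**Theorem 4.** *Take a $\kappa$-stable leader with price $\Gamma$ and an $\eta$-regular loss. Let $\theta_t(h)=-\frac{\eta}{2\kappa}\sum_{s<t}\ell(y_s,z_{h(x_s)})$ and $\bar y_t=\mathbb E_{\theta_t}z_{h(x_t)}$. Then, on every sequence and for every $h\in\mathcal H$,*
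$$\sum_{t=1}^T\ell(y_t,\bar y_t)-\sum_{t=1}^T\ell(y_t,z_{h(x_t)})\le\frac{2\kappa\,\Gamma(h)}{\eta}.$$
*If the loss is $\Lambda$-Lipschitz on $[z_0,z_K]$, replacing $\bar y_t$ by an average over $\lceil\Lambda T\rceil^2$ fresh draws from $P_{\theta_t}$ adds at most $1$ in expectation.*

**Proof.** For $y_t\in\{0,1\}$, Lemma 3 and exp-concavity give
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le-\frac{\eta}{2\kappa}\ell(y_t,\bar y_t).$$
For other labels, the update is a convex combination of these two updates plus a constant. Convexity of $\Phi$ then gives the same inequality. Sum over $t$ and use the definition of price. For the last claim, an average of $m$ draws has expected absolute error at most $1/(2\sqrt m)$. ∎

### 4.1 An efficient implementation

Let $w$ be the largest size of an antichain in $Q$. By Dilworth's theorem, $Q$ splits into chains $C_1,\dots,C_w$, which can be found by bipartite matching. Let $j_a(h)$ be the number of events in $C_a$ that contain $h$. Draw independent Gumbel variables $G_{a,j}$ with unit scale and mean zero, and put
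$$G(h)=\sum_{a=1}^wG_{a,j_a(h)},\qquad\Phi(\theta)=\mathbb E\max_{h\in\mathcal H}\big[\theta(h)+G(h)\big].$$
Let $P_\theta$ be the law of the maximizer. The maximizer is almost surely unique, because $(j_a(h))_a$ determines $h$.

**Theorem 5.** *This is a $1$-stable leader with price $3\log|\mathcal H|$. A draw from $P_\theta$ takes one minimum cut.*

**Proof.** Each $\{j_a\ge j\}$ is a threshold event. So $G$ is a score, and one cut suffices. Evaluating $\theta+r+G$ at the maximizer of $\theta+G$ gives (2).

For stability, fix $a$ and condition on the variables of all other chains. Put
$$m_j=\max\Big\{\theta(h)+\sum_{b\ne a}G_{b,j_b(h)}:\ j_a(h)=j\Big\}.$$
By the Gumbel-max identity, the maximizer has $j_a=j$ with probability proportional to $e^{m_j}$. Adding $r$ to $\theta$ changes every $m_j$ by an amount in $[\min r,\max r]$. Hence each of these probabilities grows by a factor of at most $e^{\max r-\min r}$. Every threshold event is determined by a single $j_a$, so stability follows.

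For the price, $\Phi(\theta)\ge\theta(h)$ because $G(h)$ has mean zero. With $\gamma$ denoting Euler's constant, $\mathbb Ee^{G_{a,j}/2}=\sqrt\pi\,e^{-\gamma/2}<\sqrt2$. Jensen's inequality and Lemma 1 give
$$\Phi(0)\le2\log\sum_h\mathbb Ee^{G(h)/2}\le2\log|\mathcal H|+w\log2\le3\log|\mathcal H|.\qquad∎$$

The thresholds of one point $x$ may lie on $K$ different chains. Lemma 3 is what prevents this from costing a factor that depends on $K$.

### 4.2 Adapting to the noise

Rounding a comparator to $\mathcal F_K$ costs order $T/K^2$ even on noise-free data. To pay only for the noise, we use the Prod update of Cesa-Bianchi et al. (2007). We absorb its second-order term into the curvature of the loss, as van Erven and Koolen (2016) do.

> **Algorithm 1** (parameter $K$). Use the leader of Theorem 5 on $\mathcal H_K$, with $\theta_1=0$. At trial $t$:
> 1. Draw $4T^2$ independent functions $h$ from $P_{\theta_t}$, and predict the average $\hat y_t$ of the values $h(x_t)/K$.
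> 2. Receive $y_t$ and set $\theta_{t+1}(h)=\theta_t(h)+\frac12\log\big(1+\frac12(y_t-\hat y_t)(h(x_t)/K-\hat y_t)\big)$.

**Theorem 6.** *If $L_T^*\le L$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le32\log N_K+\frac{L}{3K^2}+1.$$
*There is an algorithm running in time polynomial in $n$ and $T$ that has expected regret $O(\rho(T,L))$ without knowing $L$.*

**Proof.** Let $e_t=y_t-\hat y_t$ and $\varepsilon_t=|\hat y_t-\mathbb E_{\theta_t}h(x_t)/K|$. Then $\mathbb E\sum_t\varepsilon_t\le\frac14$. The update is monotone in $h(x_t)$, so Lemma 3 gives $\Phi(\theta_{t+1})-\Phi(\theta_t)\le\varepsilon_t/4$. By Theorem 5, every $h\in\mathcal H_K$ satisfies
$$\sum_t\log\Big(1+\tfrac12e_t\big(h(x_t)/K-\hat y_t\big)\Big)\le6\log N_K+\tfrac12\sum_t\varepsilon_t.\tag{5}$$

Fix a run of the game and a best $f\in\mathcal F$, and put $d_t=f(x_t)-\hat y_t$. For $\omega$ uniform on $[0,1)$, the function $h=\lfloor Kf+\omega\rfloor$ belongs to $\mathcal H_K$. Each $h(x)/K$ has mean $f(x)$ and variance at most $1/(4K^2)$.

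In (5), use $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, average over $\omega$, and multiply by $4$:
$$\sum_t(2e_td_t-e_t^2d_t^2)\le24\log N_K+\frac{\widehat L_T}{4K^2}+2\sum_t\varepsilon_t.$$
The left side is at least $\sum_t(2e_td_t-d_t^2)=\mathrm{Reg}_T$. Substitute $\widehat L_T=L_T^*+\mathrm{Reg}_T$ and use $1-1/(4K^2)\ge\frac34$. Taking expectations proves the first claim.

For the second claim, run copies with $K=2^j$ for $0\le j\le\lceil\log_2T\rceil$. Combine them by ordinary Exponential Weights, with learning rate $\frac12$ and prior proportional to $2^{-j}$. The excess loss over copy $K$ is at most $2\log(2K)\le4\log N_K$.

By (1), rounding any $K\le T$ up to a power of two at most doubles $\log N_K$. Values $K>T$ improve $\log N_K+L/K^2$ by at most $1$. Finally, the regret never exceeds $T$. ∎

## 5. Lower bound

**Theorem 7.** *There is a universal $c>0$ such that $V(T,L)\ge c\,\rho(T,L)$ for every finite partial order, every $T\ge1$ and every $L\in[0,T]$. Hence $V(T,L)=\Theta(\rho(T,L))$.*

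The proof is in Appendix A. The adversary draws $h$ uniformly from $\mathcal H_K$ and discloses its values one at a time, each through $O(K^2)$ noisy labels. The following theorem ensures that some undisclosed value always carries a constant amount of entropy.

**Central element theorem** (Linial and Saks, 1985a). *Every finite nonempty partial order has an element contained in a fraction between $\delta$ and $1-\delta$ of its up-sets, where $\delta=(3-\log_25)/4>1/6$.*

By Lemma 1, every lattice with at least two members therefore has a *central event*: a set $A_{x,k}$ containing a fraction between $1/6$ and $5/6$ of its members.

For a chain with $n=T\ge2$ we have $N_K=\binom{T+K}{K}$, and Theorem 7 gives
$$V(T,L)=\Theta\big(\log T+L^{1/3}\log^{2/3}T\big).$$
This interpolates between the noise-free and noisy upper bounds of Kotłowski et al. (2016). It also shows that their logarithmic factor is necessary once points may be repeated.

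## 6. Noise-free case

When the labels are themselves isotonic, the characterization does not require repeated points.

**Theorem 8.** *We have $V(T,0)\ge\frac14\min\{T,\log_6N_1\}$. If every point is presented exactly once and the labels are isotonic, the minimax regret is at least $\frac14\log_6N_1$, while Algorithm 1 with $K=1$ has expected regret at most $32\log N_1+1$.*

**Proof.** The upper bound is Theorem 6. For the lower bound, the adversary keeps the lattice of functions in $\mathcal H_1$ that agree with all labels so far. While it has at least two members, the adversary names the point of a central event, which is necessarily a new point. It then gives the label in $\{0,1\}$ farther from the prediction.

Each such trial costs at least $\frac14$ and shrinks the lattice by a factor of at most $6$. There are therefore at least $\min\{T,\log_6N_1\}$ such trials, and $\log_6N_1\le n$. The remaining trials are labeled by the surviving function. ∎

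## 7. Other priors and loss functions

### 7.1 Attractive priors

A distribution $\mu$, positive on a lattice $\mathcal H$, is *log-supermodular* if
$$\mu(h\vee h')\,\mu(h\wedge h')\ge\mu(h)\,\mu(h')\qquad\text{for all }h,h'\in\mathcal H.$$
An example is
$$\mu(h)\propto\exp\Big(\sum_x a_x(h(x))-\sum_{x,x'}\phi_{xx'}\big(h(x)-h(x')\big)\Big),$$
with arbitrary $a_x$ and convex $\phi_{xx'}$. This includes soft order constraints, total variation penalties, and ferromagnetic Ising models with arbitrary fields. We assume only that $\log\mu$ can be evaluated up to an unknown additive constant.

**Theorem 9.** *Let $\mu$ be log-supermodular and let $D=\lfloor\log_2|Q|\rfloor+1\le\log_2(2nK)$. There is a $D$-stable leader with price $64D\,(1+\log(1/\mu(h)))$ that can be sampled in time polynomial in $nK$. Consequently, for any $\eta$-regular $\Lambda$-Lipschitz loss, an algorithm running in time polynomial in $n,K,T,\Lambda$ has expected regret at most*
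$$\frac{128D^2}{\eta}\Big(1+\log\frac1{\mu(h)}\Big)+1$$
*against every $h\in\mathcal H$.*

Chains are of little use here, because two thresholds may be almost equivalent under $\mu$ without being comparable. Instead we split the thresholds into random blocks of doubling size, and require the leader to commit to each block before seeing the noise on later blocks. A large group of thresholds that move together is then fixed early and cannot collect much noise. The proof is in Appendix B.

### 7.2 Entropic loss

Let $\ell(y,z)=-y\log z-(1-y)\log(1-z)$.

**Theorem 10.** *On every finite partial order, the minimax regret under entropic loss is $\Theta(\rho(T,T))$, and it is attained in randomized polynomial time.*

**Proof.** The lower bound is proved in Appendix A. For the upper bound we use an arcsine grid and the averaging argument of Kotłowski et al. (2016).

Put $\delta=\pi/(4K+4)$ and $z_k=\sin^2((2k+1)\delta)$ for $0\le k\le K$. Round $p=\sin^2\psi$, where $\psi\in[0,\pi/2]$, to $p^+=\sin^2\psi^+$ by taking the nearest grid angle, with ties rounded down. This rounding is monotone. Moreover $|\psi-\psi^+|\le\delta$ and $\sin(\psi+\psi^+)\le\sin2\psi^++\sin\delta\le2\sin2\psi^+$. Hence
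$$\mathrm{KL}(p\|p^+)\le\frac{(p-p^+)^2}{p^+(1-p^+)}=\frac{4\sin^2(\psi-\psi^+)\sin^2(\psi+\psi^+)}{\sin^22\psi^+}\le16\delta^2.$$

Let $f\in\mathcal F$ minimize the total loss. The labels of the trials with $f(x_t)=p$ have mean $p$. For $0<p<1$, this holds because the level set can be shifted slightly in either direction. For $p\in\{0,1\}$, it holds because the loss is finite. Rounding $f$ therefore costs at most $16\delta^2T$.

Theorems 4 and 5, with $\Lambda=1/z_0=O(K^2)$, now give expected regret at most
$$6\log N_K+\frac{\pi^2T}{(K+1)^2}+1.$$
Aggregate over $K$ as in Theorem 6. Include also the constant prediction $\frac12$, whose regret is at most $T\log2$. ∎

## 8. Conclusions and open problems

The number of discretized isotonic functions determines the minimax regret on every finite partial order and at every noise level, provided that points may be repeated. This regret can be attained without computing that number. More generally, attractive models admit efficient prediction that is nearly as good as the Bayesian guarantee.

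Two questions are not settled here. First, for the protocol without repeated points, we have not characterized the regret as a function of both the order and the noise level. Proposition 2 shows that $\rho$ is not the answer. Second, we do not know whether the factor $D^2$ in Theorem 9 can be replaced by a constant in polynomial time, as it can for uniform priors.

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan and A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.
- A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
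- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.
- M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 2004.
- T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. *NIPS*, 2016.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
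- M. Herbster, S. Pasteris and S. Ghosh. Online prediction at the limit of zero temperature. *NIPS*, 2015.
- W. Kotłowski, W. M. Koolen and A. Malek. Online isotonic regression. *COLT*, 2016.
- W. Kotłowski, W. M. Koolen and A. Malek. Random permutation online isotonic regression. *NIPS*, 2017.
- N. Linial and M. Saks. Every poset has a central element. *J. Combin. Theory Ser. A*, 1985a.
- N. Linial and M. Saks. Searching ordered structures. *J. Algorithms*, 1985b.
- J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- G. Papandreou and A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.
- J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
- J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 1983.
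- A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.
- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## Appendix A. Proof of Theorem 7

We first show that, for positive integers $K,J$ with $100K^2J\le L$,
$$V(T,L)\ge\tfrac1{50}\min\{J,\log N_K\}.\tag{6}$$

**The adversary.** Draw $h$ uniformly from $\mathcal H_K$ and put $f=\frac14+\frac h{2K}\in\mathcal F$. The game has $J$ phases. Before phase $i$, let $\mathcal H^i$ consist of the functions in $\mathcal H_K$ that agree with $h$ at the points of the earlier phases. This set is closed under $\vee$ and $\wedge$.

If $|\mathcal H^i|\ge2$, call the phase *active*, and let $x$ be the point of a central event of $\mathcal H^i$, chosen by a fixed rule. Otherwise let $x$ be any fixed point. Present $x$ for $100K^2$ trials with independent Bernoulli$(f(x))$ labels. After the last phase, fill the remaining trials with exact labels $y_t=f(x_t)$.

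The loss of $f$ is at most $100K^2J\le L$. We bound the regret against $f$, to which the final trials contribute a nonnegative amount. We may reveal $h(x)$ to the learner at the end of each phase. Given the past, $h$ is then uniform on $\mathcal H^i$ at the start of phase $i$.

**One phase.** Condition on the past. Let $Y=h(x)$, and let $H_i$ be its entropy. In an active phase, $H_i$ is at least the entropy of a Bernoulli$(1/6)$ variable, so $H_i\ge0.45$. In an inactive phase, $H_i=0$.

Let $\bar f_t\in[\frac14,\frac34]$ be the posterior mean of $f(x)$ before trial $t$. The learner's expected excess loss in the phase is at least
$$\sum_t\mathbb E(f(x)-\bar f_t)^2\ge\frac3{16}\sum_t\mathbb E\,\mathrm{KL}(f(x)\|\bar f_t)=\frac3{16}\,I,$$
where $I$ is the mutual information between $Y$ and the labels of the phase.

If $\bar y$ is the mean label of the phase, then $\widetilde Y=2K(\bar y-\frac14)$ satisfies $\mathbb E(\widetilde Y-Y)^2\le0.01$. Round $\widetilde Y$ to a nearest integer $\widehat Y$. The integer $Z=\widehat Y-Y$ satisfies $|Z|\le Z^2\le4(\widetilde Y-Y)^2$, so $\mathbb E|Z|\le0.04$.

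Bounding the entropy of $Z$ by its cross-entropy with the distribution $\frac{10}{11}21^{-|z|}$ on $\mathbb Z$ gives
$$H(Y\mid\text{labels})\le H(Z)\le\log1.1+0.04\log21<0.22.$$
Thus $I\ge H_i/2$, and every phase contributes at least $\frac3{32}H_i$.

**Summing the phases.** If $|\mathcal H^{J+1}|\ge2$ with probability at least $\frac12$, then all phases are active with that probability, and $\mathbb E\sum_iH_i\ge0.225J$. Otherwise,
$$\mathbb E\sum_iH_i=\mathbb E\log\frac{N_K}{|\mathcal H^{J+1}|}\ge\tfrac12\log N_K.$$
Since $\frac3{32}\cdot0.225>\frac1{50}$, this proves (6).

**Choosing $K$.** Let $K$ be the least positive integer with $L/K^2\le200\log N_K$. Then $\rho(T,L)\le\min\{T,201\log N_K\}$. If $K=1$, the lower bound of Theorem 8 completes the proof.

Otherwise put $K'=K-1$. We have $L/(100K'^2)>2\log N_{K'}>1$, so $J=\lfloor L/(100K'^2)\rfloor$ is at least $\log N_{K'}$. By (6) and (1),
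$$V(T,L)\ge\tfrac1{50}\log N_{K'}\ge\tfrac1{100}\log N_K.\qquad∎$$

**Entropic loss.** Use the same adversaries with $L=T$. The expected excess loss in a phase is at least $I$, and the final trials again contribute a nonnegative amount. Each trial counted in Theorem 8 now costs at least $\log2$. The lower bound of Theorem 10 follows.

## Appendix B. Proof of Theorem 9

Identify each $h$ with its up-set in $Q$, so that $\vee$ and $\wedge$ become union and intersection. Put $M=|Q|$, so that $2^{D-1}\le M\le2^D-1$. The function $U(h)=\log(1/\mu(h))$ is nonnegative and submodular.

### B.1 The leader

Assign each element of $Q$ independently to one of the blocks $B_1,\dots,B_D$, choosing $B_j$ with probability $p_j=2^{j-1}/(2^D-1)$. Write $B_{<j}=B_1\cup\dots\cup B_{j-1}$.

Take a complete $16$-ary tree with levels $1,\dots,D$ and the root at level $1$. A node $v$ at level $j$ has weight $\alpha_v=16^{1-j}$, which is the total weight of the leaves below it. Give every node an independent variable $s_v$ with density $\frac12e^{-|s|}$.

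A *labeling* assigns some $h_i\in\mathcal H$ to every leaf $i$, in such a way that the leaves below any node $v$ of level $j$ agree on $B_1\cup\dots\cup B_j$. Let $n_v$ be their common value of $|h_i\cap B_j|$. Define
$$S_\theta=\sum_{\text{leaves }i}\alpha_i\big[\theta(h_i)-64D\,U(h_i)\big]+\sum_v\alpha_vs_vn_v.$$

Labelings are closed under leafwise union and intersection, and $S_\theta$ is supermodular on them. So $S_\theta$ has a greatest maximizer. Let $\Phi(\theta)=\mathbb E\max S_\theta$, where the expectation is over the blocks and the noise. Let $P_\theta$ be the law of the label of a uniformly random leaf in the greatest maximizer. Evaluating $S_{\theta+r}$ at that maximizer gives (2).

There are at most $M^4$ leaves. Hence a labeling consists of at most $M^5$ bits subject to explicit implications. A submodular function on such a family can be minimized in strongly polynomial time (Schrijver, 2003, Chapter 49). Fixing one bit at a time then identifies the greatest minimizer. The normalizing constant of $\mu$ does not affect the result.

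### B.2 Stability

We use a monotone comparison argument in the manner of Topkis (1978). Fix the blocks and a leaf $i$, with path $v_1,\dots,v_D$ from the root. Let $\psi_{\theta,s}(h)$ be the maximum of $S_\theta$ over labelings with $h_i=h$. Taking unions and intersections of optimal labelings shows that $\psi_{\theta,s}$ is supermodular. Its greatest maximizer $h^*(\theta,s)$ is the label that the leader gives to $i$.

Let $r$ be a score with $\max r-\min r=\epsilon$. Let $s^\pm$ be obtained from $s$ by adding $\pm\epsilon$ at $v_1,\dots,v_D$. We claim that
$$h^*(\theta,s^-)\subseteq h^*(\theta+r,s)\subseteq h^*(\theta,s^+).\tag{7}$$

Assume without loss of generality that $0\le r\le\epsilon$. Put $\psi_1=\psi_{\theta+r,s}$, $\psi_2=\psi_{\theta,s^+}$ and $\chi=\psi_1-\psi_{\theta,s}$. Then
$$\psi_2(h)-\psi_1(h)=\epsilon\sum_j\alpha_{v_j}|h\cap B_j|-\chi(h).\tag{8}$$

We show that (8) is nondecreasing in $h$. Let $h'\subsetneq h$, and let $B_j$ be the first block on which they differ. Once $h_i$ is fixed, the maximization splits into the subtree of $v_j$ and the rest of the tree. The rest depends on $h_i$ only through $B_{<j}$, so it contributes equally to $\chi(h)$ and $\chi(h')$. The subtree contributes an amount in $[0,\epsilon\alpha_{v_j}]$ to each. Hence $\chi(h)-\chi(h')\le\epsilon\alpha_{v_j}$, while the first term of (8) increases by at least $\epsilon\alpha_{v_j}$.

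Let $a$ and $b$ be the greatest maximizers of $\psi_1$ and $\psi_2$. Then
$$\psi_2(a\cup b)-\psi_2(b)\ge\psi_1(a\cup b)-\psi_1(b)\ge\psi_1(a)-\psi_1(a\cap b)\ge0.$$
Thus $a\subseteq b$, which is the second inclusion in (7). Applying it with $(\theta+r,-r,s^-)$ in place of $(\theta,r,s)$ gives the first.

Shifting $D$ noise variables by $\epsilon$ changes their joint density by a factor of at most $e^{D\epsilon}$. Every threshold event $A$ is increasing or decreasing, so one of the inclusions in (7) gives
$$\Pr[h^*(\theta+r,s)\in A]\le e^{D\epsilon}\Pr[h^*(\theta,s)\in A].$$
Averaging over the leaf and the blocks proves $D$-stability.

### B.3 The price

The labeling that gives every leaf the label $h$ shows that $\Phi(\theta)\ge\theta(h)-64D\,U(h)$. It remains to prove $\Phi(0)\le64D$.

**Agreement on early blocks controls later blocks.** For $j\le k$, put $\beta=2^{j-k-2}$ and
$$Z_{jk}=\sum_{h,h'}\mu(h)\mu(h')\,e^{\beta|(h\triangle h')\cap B_k|}\;1\{(h\triangle h')\cap B_{<j}=\emptyset\}.$$
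In the expectation of a term, each element of $h\triangle h'$ contributes the factor
$$1-\sum_{l<j}p_l+p_k(e^\beta-1)\le1+\frac{2^{j-2}-(2^{j-1}-1)}{2^D-1},$$
where we used $e^\beta-1\le2\beta$. This factor is at most $1$ for $j\ge2$, and at most $1+1/(2M)$ for $j=1$. Hence $\mathbb EZ_{jk}\le2$.

Keeping a single term of $Z_{jk}$ and using $\log Z_{jk}\le Z_{jk}$, we see that any $h,h'$ agreeing on $B_{<j}$ satisfy
$$|(h\triangle h')\cap B_k|\le2^{k-j+2}\big(U(h)+U(h')+Z_{jk}\big).\tag{9}$$

**Chaining along the tree.** Fix any labeling. For a node $v$, let $g_v$ be a label with least $U$ among the leaves below $v$. Let $g_v'$ be the corresponding label of the parent of $v$. For the root, let $g_v'=g_0$, a fixed minimizer of $U$ on $\mathcal H$. If $v$ has level $j$, then $g_v$ and $g_v'$ agree on $B_{<j}$.

For a node $u$ at level $k$, telescoping over the nodes $v$ on the path from the root to $u$ gives
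$$n_u=|g_0\cap B_k|+\sum_v\big(|g_v\cap B_k|-|g_v'\cap B_k|\big).$$
Let $\bar s_{v,k}$ be the average of $s_u$ over the level-$k$ nodes in the subtree of $v$. Then
$$\sum_u\alpha_us_un_u=R+\sum_v\alpha_v\sum_{k\ge\mathrm{level}(v)}\bar s_{v,k}\big(|g_v\cap B_k|-|g_v'\cap B_k|\big),$$
where $R$ has mean zero and does not depend on the labeling.

Let $i$ be a leaf below a node $v$ of level $j$. Then $U(g_v)$ and $U(g'_v)$ are at most $U(h_i)$. By (9) and the trivial bound $M$, the difference in parentheses has absolute value at most $2^{k-j+2}(2\min\{U(h_i),M\}+Z_{jk})$.

For the path $v_1,\dots,v_D$ to $i$, put
$$\tau_i=\sum_{j\le k}2^{k-j}|\bar s_{v_j,k}|,\qquad\zeta_i=4\sum_{j\le k}2^{k-j}|\bar s_{v_j,k}|\,Z_{jk}.$$
Distribute each $\alpha_v$ over the leaves below $v$. For every labeling, we obtain
$$S_0\le R+\sum_i\alpha_i\big[8\tau_i\min\{U(h_i),M\}-64D\,U(h_i)+\zeta_i\big]\le R+\sum_i\alpha_i\big[M(8\tau_i-64D)_++\zeta_i\big].\tag{10}$$

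**Taking expectations.** The variable $\bar s_{v_j,k}$ is an average of $16^{k-j}$ independent centered variables of variance $2$. So $\mathbb E|\bar s_{v_j,k}|\le\sqrt2\,4^{j-k}$. It is independent of $Z_{jk}$, and therefore $\mathbb E\zeta_i\le16\sqrt2\,D\le23D$.

Next write $\tau_i=\sum_{d\ge0}2^{-d}Y_d$, where $Y_d=\sum_{j\le D-d}4^d|\bar s_{v_j,j+d}|$. For fixed $d$, the terms of $Y_d$ are independent, since they involve different levels. With $m=16^d$,
$$\mathbb E\exp\big(\tfrac12\,4^d|\bar s_{v_j,j+d}|\big)\le2\Big(1-\frac1{4m}\Big)^{-m}\le\frac83<e.$$So $\mathbb Ee^{Y_d/2}\le e^D$, and convexity of the exponential gives $\mathbb Ee^{\tau_i/4}\le e^D$. Since $a_+\le32e^{a/32}$ for every real $a$,
$$M\,\mathbb E(8\tau_i-64D)_+\le32Me^{-D}\le32.$$

By (10), $\Phi(0)\le23D+32\le64D$, which establishes the price. The regret bound follows from Theorem 4 with $\kappa=D$. ∎
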